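# Sharp Chattering Bounds Near the Speed Ceiling in the Classical Homicidal Chauffeur Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A Dubins pursuer must capture a slower evader with simple motion. We measure chattering by the *travel* of the turn-rate command, meaning its worst-case total variation, and ask how small a deterministic causal strategy can make it. The main results assume a capture radius below about 0.44 turning radii and an initial range of at least one turning radius. First, as the speed ratio $\gamma$ rises to Isaacs' ceiling $\gamma_*$, the least travel is asymptotic to an explicit constant times $(\gamma_*-\gamma)^{-1/2}$. The evader can also force that order of wide steering reversals. Next, not knowing $\gamma$ multiplies the asymptotic travel by a factor whose infimum is an explicit constant $R_*\approx2.752$. Any finite factor forces the worst-case capture time to diverge at least logarithmically. Continuous commands come arbitrarily close to both constants. Finally, when the capture radius exceeds the turning radius, the ceiling is the pursuer's own speed and the travel has the same exponent.

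## I. Introduction

An aircraft or wheeled robot chasing a maneuvering target wears its steering actuator whenever the turn-rate command moves. Three things are then at stake: how fast an evader can be caught, how much the command must move, and what must be known about the evader's speed. This paper determines the trade-off among them for evaders that are almost too fast to catch.

Patra, Jha, and Hota [1] gave a capturing law whose command is continuous, respects the turn-rate limit, and does not use the evader's speed. Let $\gamma$ be the ratio of the evader's maximum speed to the pursuer's speed, and let $\ell$ be the capture radius in minimum turning radii. Their guarantee requires

$$\ell>1+\frac{\pi\gamma}{\sqrt{2(1-\gamma)}},\tag{1}$$

which defines a speed ceiling for each pursuer. They ask for continuity in order to avoid chattering. Continuity, however, does not limit how often a command swings.

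Without that requirement, the ceiling is known from the homicidal chauffeur game [2–4]. In the classical range $\gamma^2+\ell^2<1$, the threshold for capture from every initial state is Isaacs' radius

$$\ell_I(\gamma)=\sqrt{1-\gamma^2}+\gamma\arcsin\gamma-1.\tag{2}$$

At $\gamma=0.4$ this is $0.081$, whereas (1) asks for $2.15$. The classical strategies are discontinuous, and that theory does not say how calm another strategy could be. The smooth laws of [5] use a variable forward speed and the evader's velocity.

Total variation is an established measure of chattering in one-player optimal control. Caponigro et al. [6] penalize it and bound the resulting loss of optimality from above. Unknown speed has been studied through capture time. An evader can delay a chauffeur by hiding its speed [7], and searches for a target of unknown speed on a line use successive guesses [8], as in the doubling method for online problems [9].

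We know of no earlier lower bound on the variation of a capturing command, or on what ignorance of the speed adds to it. Our contributions are the following. The first two assume $\ell<\ell_c\approx0.4409$ and an initial range of at least one turning radius.

1. We find the least travel near the ceiling, with its leading constant. We also show that the evader can force an unbounded number of swings between nearly extreme commands (Theorem 1).
2. We find the exact asymptotic price in travel of not knowing the evader's speed, and the order of its price in capture time (Theorem 2).
3. For $\ell>1$, the range of [1], one continuous strategy captures every slower evader with travel of the optimal order $(1-\gamma)^{-1/2}$ (Proposition 1).

Section II formulates the problem, Section III proves the results, Section IV evaluates the constants, and Section V concludes.

## II. Problem Formulation

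We choose units in which the pursuer's speed and turn-rate limit equal one. Let $\rho$ be the range and $\alpha$ the heading error. The evader's position in the pursuer's frame is $z=(x,y)=(\rho\sin\alpha,\rho\cos\alpha)$, and

$$\dot z=f(z,\omega)+w,\qquad f(z,\omega)=(-\omega y,\ \omega x-1),\qquad |\omega|\le1,\quad |w|\le\gamma<1.\tag{3}$$

Here $w=(w_1,w_2)$ is the evader's velocity in that frame. In terms of its components along and across the line of sight,

$$\dot\rho=w_\parallel-\cos\alpha,\qquad \dot\alpha=\frac{\sin\alpha+w_\perp}{\rho}-\omega.\tag{4}$$

The radius $\ell$ and the initial configuration, with $\rho(0)>\ell$, are fixed.

**Definition 1 (Strategies and capture).** A *$\gamma$-evader* is a $\gamma$-Lipschitz path in the inertial plane. A *strategy* $\Pi$ assigns to each evader path a measurable command $\omega(t)\in[-1,1]$, whose value at $t$ depends only on the path up to $t$. *Capture* occurs at the first time $t_c$ with $\rho=\ell$.

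Strategies may thus have memory and estimate the evader's speed. Our lower bounds also hold under the stricter definition in [1], which requires $\dot\rho<0$ at capture. The strategies we construct use only the history of $(\rho,\alpha)$.

**Definition 2 (Travel and reversals).** The *travel* $T(\Pi,\gamma)$ is the supremum of $\operatorname{Var}_{[0,t_c]}\omega$ over all $\gamma$-evaders. It is infinite if some $\gamma$-evader is never captured. Put $T^*(\gamma)=\inf_\Pi T(\Pi,\gamma)$. A command makes $N$ *reversals of amplitude $a$* if there are $N+1$ successive times at which it is alternately $\ge a$ and $\le-a$.

**Assumption 1 (Classical range).** We have $\rho(0)\ge1$, and $\ell=\ell_I(\gamma_*)$ for some $\gamma_*>0$ with $\gamma_*^2+\ell^2<1$.

The last inequality is equivalent to $\gamma_*\arcsin\gamma_*<1$, or $\ell<\ell_c\approx0.4409$. Since $\ell_I'=\arcsin$ is convex, $\ell\le\frac12\gamma_*\arcsin\gamma_*<\gamma_*$. Assumption 1 is in force except in Section III.F.

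**Problem 1.** Find the growth of $T^*(\gamma)$ as $\gamma\uparrow\gamma_*$. Also find the infimum, over single strategies $\Pi$, of

$$R(\Pi)=\limsup_{\gamma\uparrow\gamma_*}\frac{T(\Pi,\gamma)}{T^*(\gamma)}.$$

## III. Least Travel Needed for Capture

Near the ceiling, the evader can be captured only after the state passes through a narrow throat between Isaacs' two barriers. We compute the travel that this passage costs.

Throughout, $\eta\in(0,1/10]$ is a tolerance, and $d>0$ is small in terms of $\eta$. The margins $\zeta$ defined next are small in terms of both. Constants in $O(d)$ are independent of $d$ and $\zeta$. Constants in $O(1)$ may depend on $\ell,z(0),\eta,d$, but not on $\zeta$.

### A. The barrier and its throat

For $\gamma\le\gamma_*$, define the *margin* $\zeta\ge0$ by

$$\zeta^2=2\bigl(\ell-\ell_I(\gamma)\bigr)\sim2(\gamma_*-\gamma)\arcsin\gamma_*.\tag{5}$$

Write $\gamma_\zeta$ for the speed with margin $\zeta$. It is a smooth function of $\zeta^2$. Put $q=\sqrt{1-\gamma^2}$ and $s=\gamma_*-y$. Isaacs' barrier [2] is the involute

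$$b(\tau)=(1-\gamma\sin\tau-L\cos\tau,\ \gamma\cos\tau-L\sin\tau),\qquad L=1-\tfrac12\zeta^2-\gamma\tau,\tag{6}$$

which we use for $-1/4\le\tau\le\arcsin\gamma$.

**Lemma 1 (Barrier).** *For small $\zeta\ge0$, the curve (6) is the graph $x=H_\zeta(y)$ of a convex function, smooth in $(y,\zeta^2)$, with normal $n=(\cos\tau,\sin\tau)$. The range decreases along it to the endpoint $\ell(q,\gamma)$, where it is tangent to the capture circle. At its other points $\cos\alpha>\gamma$. Moreover,*

$$n\cdot f(b,\omega)+\gamma=(1-\omega)(\gamma-\sin\tau)\ge0,\tag{7}$$

*and for $|s|\le2d$,*

$$H_\zeta(\gamma_*-s)=\tfrac12(1+O(d))(\zeta^2+s^2),\qquad |\partial_yH|+|\partial_\zeta H|=O(d).\tag{8}$$

*Proof.* At $\tau=\arcsin\gamma$ we have $L=q-\ell>0$ and $b=\ell n$. Thus $L>0$ throughout. From $b'=L(\sin\tau,-\cos\tau)$ we get $H'=-\tan\tau$ and $H''=1/(L\cos^3\tau)>0$.

Substitution gives (7) and $b\cdot b'=L(\sin\tau-\gamma)\le0$. The quantity $qy-\gamma x$ vanishes at the endpoint. Its derivative is $-L\cos(\tau-\arcsin\gamma)<0$, since $\arcsin\gamma<1.12$. Hence $\cos\alpha>\gamma$ before the endpoint.

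Finally, $b(0)=(\zeta^2/2,\gamma)$ and $\gamma=\gamma_*-O(\zeta^2)$. Taylor's formula at $y=\gamma$ and smoothness in $\zeta^2$ give (8). ∎

Define the *trap* and the *gate* by

$$K_\zeta=\{\rho\le\ell\}\cup\{\ell\gamma_\zeta\le y\le y_0,\ |x|\le H_\zeta(y)\},$$

$$\Gamma_\zeta=\{-2d\le s\le-d/2,\ |x|\le\tfrac12(1+\eta)(\zeta^2+s^2)\}.$$

Here $y_0>\gamma_*$ is fixed independently of $\eta$ and $d$. By Lemma 1 we can choose it so that $K_\zeta\subset\{\rho<1\}$ for small $\zeta$. The initial state is then outside the trap.

For $|u|\le1$, put

$$D(u)=\sqrt{1-\gamma_*^2(1-u^2)},\quad g(u)=\frac{\gamma_*(1-u^2)}{D(u)},\quad G(u)=\int_0^ug,\quad \Psi(u)=\int_0^u\frac{r\,dr}{D(r)}.\tag{9}$$

Then $|u|\le D\le1$ and $0\le\Psi\le1$. Our results are expressed through

$$J=G(1)=\frac{(1+\gamma_*^2)\operatorname{artanh}\gamma_*-\gamma_*}{2\gamma_*^2},\qquad W(\zeta)=\frac{2\pi J}{\zeta},\qquad M(a)=\frac{\gamma_*(1-a^2)}{a+D(a)}.\tag{10}$$

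The next inequality drives the upper bounds, and its equality case drives the lower bounds.

**Lemma 2 (Lateral motion against forward progress).** *For $|u|\le1$, $\sigma=\pm1$, and $|w|\le\gamma_*$,*

$$\Bigl(\sigma+\frac uD\Bigr)(w_1-\gamma_*u)\le g(u)(1-w_2).\tag{11}$$

*For $|u|<1$, equality holds at $w=\gamma_*n_\sigma(u)$, where $n_\sigma(u)$ is the unit vector along $(\sigma D+u,\ \gamma_*(1-u^2))$.*

*Proof.* After multiplication by $D$, the inequality reads

$$(\sigma D+u)w_1+\gamma_*(1-u^2)w_2\le\gamma_*(1+\sigma uD).$$

The coefficient vector has squared length $(\sigma D+u)^2+(1-D^2)(1-u^2)=(1+\sigma uD)^2$. Apply the Cauchy–Schwarz inequality. ∎

### B. What the evader can force

Fix a strategy. By causality, we may build an evader path piece by piece, inspecting the command as we go. During a *step* of length $\delta$ the evader keeps a constant inertial velocity, so $w$ changes by at most $\delta$. In Lemmas 3 and 4 the step lengths satisfy $\sum\delta_k=\infty$, with $\sum\delta_k^2$ as small as needed.

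**Lemma 3 (Entry through the gate).** *Let $\zeta>0$. From any state outside $K_\zeta$, a $\gamma_\zeta$-evader can avoid capture either forever or until the state reaches $\Gamma_\zeta$.*

*Proof.* We use extremal aiming [10]. Build a trap $K$ for the same speed $\gamma=\gamma_\zeta$, but with capture radius $\ell+c$ and top side at $s=-d$. Take $c>0$ so small that the state is outside $K$, and that every point within $c$ of the top side lies in $\Gamma_\zeta$. This is possible by (8).

Apart from the top side, $\partial K$ is a $C^1$ curve. It consists of two mirror-image barriers and the arc $\cos\alpha\le\gamma$ of the circle. By (4) and (7), its outer normal satisfies $n\cdot f+\gamma\ge0$ for all $|\omega|\le1$.

Let $\Omega$ be the closure of the complement of $K$. If a step starts at $z_k\in\Omega$, the evader stands still. Otherwise it takes a nearest point $p\in\Omega$ and runs at full speed in the direction $p-z_k$.

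While $\operatorname{dist}(z,\Omega)<c$ and the gate has not been reached, $p$ is not on the top side, so this direction is $n(p)$. Since $f(z_k,\omega)-f(p,\omega)$ is orthogonal to $z_k-p$,

$$(z_k-p)\cdot\bigl(f(z_k,\omega)+\gamma n(p)\bigr)\le0\quad\text{for all }|\omega|\le1.$$

In either case $\operatorname{dist}(z,\Omega)^2$ grows by at most $O(\delta_k^2)$ during the step. We can therefore keep the distance below $c$. As $\rho\ge\ell+c$ on $\Omega$, capture does not occur. ∎

**Lemma 4 (Forcing travel).** *Let $u$ and $V$ be $C^2$ functions near a compact set $U$, and let $C\ge0$. Suppose that for every $z\in U$ and $\sigma=\pm1$ there is a $w$ with $|w|\le\gamma$ and*

$$\nabla(V+\sigma u)\cdot(f(z,\omega)+w)\ge-C\bigl(\sigma(\omega-u)\bigr)_+\quad\text{for all }|\omega|\le1.\tag{12}$$

*Then, from time $t_0$ and for as long as the state stays in $U$, a $\gamma$-evader can ensure*

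$$\operatorname{Var}_{[t_0,t]}\omega\ge V(z(t_0))-V(z(t))-2-\max_U|u|.$$

*Proof.* Write $u(t)=u(z(t))$. At the start $t_k$ of a step, choose $\sigma$ with $\sigma(u-\omega)\ge0$, and use the corresponding $w$. By symmetry take $\sigma=1$.

For $t$ in the step, put $\bar\omega=\sup_{[t_k,t]}\omega$ and $\Delta=(\bar\omega-u(t))_+$. Since $\operatorname{Var}_{[t_k,t]}\omega\ge2\bar\omega-\omega(t_k)-\omega(t)$,

$$\operatorname{Var}_{[t_k,t]}\omega+\bigl[\,|\omega-u|\,\bigr]_{t_k}^t\ge\bar\omega-u(t_k)+|\bar\omega-u(t)|=[u]_{t_k}^t+2\Delta.$$

On $[t_k,t]$ we have $(\omega-u(t_k))_+\le\Delta+O(\delta_k)$. Thus (12) at $z(t_k)$ gives

$$[V+u]_{t_k}^t\ge-C\Delta\delta_k-O(\delta_k^2).$$

Take $C\delta_k\le2$ and add the two inequalities. The quantity $\operatorname{Var}\omega+|\omega-u|+V$ then falls by at most $O(\delta_k^2)$ during the step. Make these losses sum to at most one, and use $|\omega-u|\le1+\max_U|u|$. ∎

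A *schedule* is a continuous function $\zeta:\mathbb R\to(0,\zeta_0]$, smooth except for at most one corner, with $|\zeta'|\le2$. Set

$$h(s)=\tfrac12(1+2\eta)(\zeta(s)^2+s^2).$$

A *passage* starts in $\Gamma_{\zeta_0}$ and ends when first $|x|=h(s)$ or $s=d$. The first outcome is called an *exit*. Let $s_0$ and $s_1$ be the initial and final values of $s$.

**Lemma 5 (Cost of a passage).** *For small $\zeta_0$, a passage of a $\gamma_{\zeta_0}$-evader ends without capture. It lasts at least a time $t_{\min}>0$ independent of $\zeta_0$ and the schedule. An exit leaves the state outside $K_{\zeta(s_1)}$. With*

$$I=\int_{-\infty}^{s_1}\frac{ds}{\zeta(s)^2+s^2},$$

*the evader can force whichever of the following it chooses:*

*(a) variation at least $(1-4\eta)\,2JI-O(1)$;*

*(b) at least $(1-4\eta)M(a)I-O(1)$ reversals of a fixed amplitude $a\in(0,1)$, provided $d$ is also small in terms of $a$.*

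*Proof.* Let $U=\{-2d\le s\le d,\ |x|\le h(s)\}$ and $\xi=x/h$. The set $U$ misses the capture disc because $\ell<\gamma_*$. In $U$, equation (3) gives

$$h\dot\xi=w_1-\gamma_*\omega+O(d),\qquad \dot s=1-w_2+O(d)\ge\tfrac12(1-\gamma_*).\tag{13}$$

So the passage ends. At the gate, $h-|x|\ge\eta d^2/10$ for small $\zeta_0$, and $d-s\ge d$. Both quantities change at bounded rates, which gives $t_{\min}$. The claim about exits follows from (8). The part of $I$ over $s<s_0$ is at most $2/d$ and may be ignored.

(a) Define

$$u=G^{-1}\bigl((1-\eta)J\xi\bigr),\qquad V=\Psi(u)-(1-2\eta)J\int_0^s\frac{dr}{h(r)}.$$

On $U$, $|u|$ is bounded away from one, so $g(u)$ has a positive lower bound independent of $d$. Take $w=\gamma_{\zeta_0}n_\sigma(u)$. By (13) and equality in (11), the left side of (12) equals

$$\frac Jh\bigl(\eta\dot s+O(d)\bigr)+\frac{(1-\eta)J\gamma_*}{h\,g(u)}\Bigl(1+\frac{\sigma u}D\Bigr)\sigma(u-\omega).$$

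The first term is positive for small $d$, so (12) holds for some $C$. Apply Lemma 4, once on each side of the corner if there is one. The variation is at least $(1-2\eta)J\int_{s_0}^{s_1}ds/h-O(1)$, which gives (a).

(b) The evader uses steps of a small fixed length $\delta$, each begun with $w=\gamma_{\zeta_0}n_\sigma(\sigma a)$. It changes the sign $\sigma$ after every step in which $\sigma\omega\ge a$ occurs.

Equality in (11) gives $\sigma w_1-\gamma_*a=M(a)(1-w_2)+O(d+\delta)$. While $\sigma\omega<a$, we therefore have $\sigma h\dot\xi\ge(1-\eta)M(a)\dot s$. Since $|\xi|\le1$, each run of constant $\sigma$ satisfies

$$(1-\eta)M(a)\int\frac{ds}h\le2+O(\delta/\min h)\le2(1+\eta).$$

The number of reversals is at least the number of runs minus two, and (b) follows. ∎

### C. The pursuit law

The pursuer makes successive *attempts*. Each begins with a continuous version of Isaacs' swerve. Ramp $\omega$ linearly to $0$ in unit time and hold it until $y\le-100$. Then ramp it to $1$ in unit time and hold it there. This costs variation at most $2$.

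When the second ramp begins, $\rho\ge100$ and we may take $\alpha\in(\pi/2,3\pi/2)$. For the next seven time units, $\rho\ge86$ and $|\dot\alpha+\omega|<0.03$. Hence $\alpha\in(1,4.3)$ at the end of the ramp, and it decreases to $0$ within another $4.5$ units.

The pursuer keeps a small guess $\hat\zeta>0$ of the margin and sets

$$h=H_{\hat\zeta}(\min\{y,\gamma_*+d\}),\qquad \xi=x/h.$$

At the first instant of the final hold with $y>\gamma_*+d$ and $\xi=1-\eta$, it changes to the feedback defined by

$$G(\omega)+\eta J\omega=J_1\xi\quad\text{if }|\xi|\le1-2\eta,\qquad \omega=\operatorname{sgn}\xi\quad\text{otherwise}.\tag{14}$$

Here $J_1=(1+\eta)J/(1-2\eta)$. This is a Lipschitz function of $\xi$, and the command is continuous at the change. Dividing an error by a funnel width is familiar from funnel control [11].

Fix $\lambda\in[0,2)$. Let $\chi(\xi)\in[0,1]$ be Lipschitz, equal to $1$ for $|\xi|\le1-2\eta$ and to $0$ for $|\xi|\ge1-\eta$. While (14) is active and $|s|\le d$, the guess is updated by

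$$\frac{d\hat\zeta}{ds}=-\lambda\chi(\xi)\frac{\hat\zeta^2}{\hat\zeta^2+s^2}.\tag{15}$$

It is constant during the rest of the attempt. The attempt *fails* if $|\xi|$ reaches $1$ under (14).

For later use, write $\lambda=2\sin\theta$ with $0\le\theta<\pi/2$, and let $\zeta(s)$ solve (15) with $\chi\equiv1$. Then $m=s/\zeta$ satisfies $dm/ds=(m^2+\lambda m+1)/(\zeta(1+m^2))>0$. Consequently

$$\frac{d\log\zeta}{dm}=-\frac{\lambda}{m^2+\lambda m+1},\qquad \int_{-\infty}^{\infty}\frac{\lambda\,dm}{m^2+\lambda m+1}=2\pi\tan\theta.\tag{16}$$

By comparison, one attempt reduces $\hat\zeta$ by a factor of at most $e^{2\pi\tan\theta}$.

**Lemma 6 (Cost of an attempt).** *Let $\gamma\le\gamma_*$. An attempt begun at range at most $\rho(0)$ ends in capture or failure within time $O(1)$. Failure can occur only with $\rho<1$ and $\gamma\ge\gamma_{\hat\zeta}$, for the current guess. The variation of the command is at most*

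$$\frac{2J_1}{1-\eta}\int\frac{\chi\,ds}{\hat\zeta^2+s^2}+O(1),\tag{17}$$

*where the integral covers the period in which (15) is active.*

*Proof.* *Failure.* Just before a failure at $\xi=1$, we have $\omega=1$ and $\hat\zeta$ is constant. If $y>\gamma_*+d$, then $\dot x=w_1-y<0$. If $y<\gamma_*+d$ and $\gamma<\gamma_{\hat\zeta}$, then (7) shows that $x-h$ decreases near the barrier. In these cases $x-h$ cannot reach zero from below. The side $\xi=-1$ is symmetric. So failure requires $\gamma\ge\gamma_{\hat\zeta}$ and occurs in $K_{\hat\zeta}\subset\{\rho<1\}$.

*Duration.* The swerve takes time $O(1)$. Under (14), while $s\le d$, we have $|x|=O(d^2)$ and $\dot s\ge(1-\gamma_*)/2$. Unless the attempt ends first, the state passes $s=d$ in time $O(1)$ and cannot return. It cannot reach $y=\ell\gamma_{\hat\zeta}$ without capture.

For the remaining time use $Q=\rho-\nu\alpha^2/2$. By (4),

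$$\dot Q\le\gamma_*\sqrt{1+\nu^2\alpha^2/\rho^2}-\cos\alpha-\nu|\alpha|\Bigl(\frac{|\sin\alpha|}\rho-1\Bigr).$$

Consider the compact set $\{\ell\gamma_*\le y\le\gamma_*,\ |x|\le H_0(y),\ \rho\ge\ell\}$. By Lemma 1, $\cos\alpha\ge\gamma_*$ on it, with equality only at the two barrier endpoints. At those points $|\sin\alpha|/\rho=\sqrt{1-\gamma_*^2}/\ell>1$, by Assumption 1.

For a small fixed $\nu>0$, the bound on $\dot Q$ is therefore uniformly negative on a neighborhood of this set. For small $\hat\zeta$, that neighborhood contains the rest of the trajectory. The remaining time is $O(1)$.

*Variation.* For $|s|\ge d$, convexity and (8) give $h\ge d^2/4$. There (14) has an $O(1)$ Lipschitz constant in $z$, so it contributes $O(1)$.

For $|s|\le d$, estimate (8) shows that (13) holds for the present $h$. Almost everywhere, either $\dot\omega=0$, or $\chi=1$ and $(g(\omega)+\eta J)\dot\omega=J_1\dot\xi$. In the second case, apply (11) with $u=\omega$ and $\sigma=\operatorname{sgn}\dot\omega$:

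$$|\dot\omega|+\frac d{dt}\Psi(\omega)\le\frac{J_1}h\cdot\frac{g(\omega)\dot s+O(d)}{g(\omega)+\eta J}\le\frac{J_1\dot s}h.$$

Integrating and using (8) gives (17). ∎

### D. Known evader speed

**Theorem 1 (Least travel and forced reversals).** *Under Assumption 1, the following hold as $\gamma\uparrow\gamma_*$, with $\zeta$ given by (5).*

*(a) The least travel satisfies*

$$T^*(\gamma)\sim W(\zeta)\sim\frac{2\pi J}{\sqrt{2\arcsin\gamma_*}}\,(\gamma_*-\gamma)^{-1/2}.\tag{18}$$

*For each $R>1$, travel at most $R\,W(\zeta)$ is achieved near the ceiling with continuous commands and a capture time bounded independently of $\gamma$.*

*(b) Fix $a\in(0,1)$. Against any strategy that captures all $\gamma$-evaders, some $\gamma$-evader forces at least $(\pi M(a)-o(1))/\zeta$ reversals of amplitude $a$.*

*Proof.* For the lower bounds, the evader alternates Lemmas 3 and 5 with the constant schedule $\zeta$. After an exit it is outside $K_\zeta$ and starts again. Passages last at least $t_{\min}$, so they cannot accumulate in finite time.

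If the strategy captures this evader, some passage must therefore reach $s_1=d$. For that passage $I=\pi/\zeta-O(1)$. Lemma 5 gives both lower bounds on letting first $\zeta\to0$ and then $\eta\to0$.

For the upper bound, make one attempt with $\lambda=0$ and $\hat\zeta=(1-\eta)\zeta$. Since $\gamma<\gamma_{\hat\zeta}$, Lemma 6 gives capture in time $O(1)$, with variation at most $2\pi J_1/((1-\eta)^2\zeta)+O(1)$. Finally, $J_1\to J$ as $\eta\to0$. ∎

**Remark 1.** Since $T^*$ is nondecreasing, $T^*(\gamma)=\infty$ for $\gamma\ge\gamma_*$. Inverting (18) gives the highest speed ceiling available to any law with travel budget $B$:

$$\gamma_*-\frac{2\pi^2J^2+o(1)}{B^2\arcsin\gamma_*}\qquad(B\to\infty).$$

### E. Unknown evader speed

A pursuer that guesses too small a margin pays for a needlessly narrow throat. One that guesses too large a margin may pay for part of a passage and then lose the evader. The best compromise is described by

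$$R_*=\min_{0<\theta<\pi/2}\frac{e^{2\pi\tan\theta}}{2\pi\sin\theta}\approx2.752.\tag{19}$$

The minimizer satisfies $2\pi\tan\theta\,(1+\tan^2\theta)=1$.

**Theorem 2 (Price of an unknown speed).** *Under Assumption 1, the following hold.*

*(a) For every $R>R_*$, there is one strategy with continuous commands that captures every $\gamma$-evader for every $\gamma<\gamma_*$ and has $R(\Pi)\le R$. Its capture time is $O\bigl(\log\frac1{\gamma_*-\gamma}\bigr)$ as $\gamma\uparrow\gamma_*$.*

*(b) Every strategy has $R(\Pi)\ge R_*$.*

*(c) If $R(\Pi)<\infty$, then the worst-case capture time of $\Pi$ is at least $c\log\frac1{\gamma_*-\gamma}$, for some $c>0$ and all $\gamma$ close enough to $\gamma_*$.*

*Proof.* (a) Take $\lambda=2\sin\theta$ with $\theta$ the minimizer in (19). Start from a fixed small guess. After each failure, multiply $\hat\zeta$ by $1-\eta$ and begin a new attempt.

Against an evader of margin $\zeta$, failure requires $\hat\zeta\ge\zeta$. So capture occurs after finitely many attempts. For small $\zeta$ there are $O(\log(1/\zeta))$ of them, which bounds the capture time.

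For small $\zeta$, the last attempt starts with $\hat\zeta\ge(1-\eta)\zeta$. It therefore ends with

$$\hat\zeta_{\rm end}\ge(1-\eta)\zeta e^{-2\pi\tan\theta}.$$

By (15), the integral in (17) is $1/\lambda$ times the increase of $1/\hat\zeta$. Summing over the attempts bounds the variation by

$$\frac{2J_1}{(1-\eta)\lambda\hat\zeta_{\rm end}}+O(\log(1/\zeta))\le\frac{J_1R_*}{(1-\eta)^2J}\,W(\zeta)+O(\log(1/\zeta)).$$

Choose $\eta$ small and apply Theorem 1.

(b) Assume $R(\Pi)<\infty$. Consider all finite plays in which a $\gamma_\zeta$-evader remains uncaptured and ends outside $K_\zeta$. The play of length zero is one of them. Let $A(\zeta)$ be the supremum of the variation accumulated in such plays, and set

$$\kappa=\limsup_{\zeta\to0}\frac{A(\zeta)}{W(\zeta)}\le R(\Pi).$$

This number does not depend on $\eta$ or $d$.

If $\kappa<1/4$, take $\kappa_1=0$ and $\kappa_2=1/4$. Otherwise take any $0<\kappa_1<\kappa<\kappa_2<\kappa_1+1$. Choose $\eta$ with $(1-4\eta)\kappa_2>\kappa$, and put

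$$\lambda=\frac1{\pi\kappa_2}<2,\qquad m_0=-\cot\bigl(\pi(\kappa_2-\kappa_1)\bigr).$$

There are arbitrarily small $\zeta_0$ for which one of these plays has variation at least $\kappa_1W(\zeta_0)$. Define a schedule by $\zeta(s)=\zeta_0$ for $s\le m_0\zeta_0$, and by (15) with $\chi\equiv1$ afterwards. Then

$$\kappa_1W(\zeta_0)+2J\int_{-\infty}^s\frac{dr}{\zeta(r)^2+r^2}=\kappa_2W(\zeta(s))\qquad(s\ge m_0\zeta_0).\tag{20}$$

Indeed, the two sides agree at $m_0\zeta_0$ by the choice of $m_0$, and their derivatives agree by the choice of $\lambda$.

Continue the play at speed $\gamma_{\zeta_0}$, alternating Lemmas 3 and 5(a). An exit with $s_1\le m_0\zeta_0$ leaves the state outside $K_{\zeta_0}$, and the evader starts again. Since $\Pi$ captures this evader, some passage ends with $s_1>m_0\zeta_0$. By (20), the total variation at that moment is at least

$$(1-4\eta)\kappa_2W(\zeta(s_1))-O(1).\tag{21}$$

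Suppose this passage ends in an exit. The evader is also a $\gamma_{\zeta(s_1)}$-evader, and it is outside $K_{\zeta(s_1)}$. Hence (21) is a lower bound for $A(\zeta(s_1))$. For small $\zeta_0$, this contradicts the definition of $\kappa$.

Thus $s_1=d$, and (21) bounds $T(\Pi,\gamma_{\zeta_0})$ from below. Divide by $W(\zeta_0)$, use (16), and let $\zeta_0\to0$ and then $\eta\to0$. We obtain

$$R(\Pi)\ge\kappa_2\exp\int_{m_0}^\infty\frac{\lambda\,dm}{m^2+\lambda m+1}.\tag{22}$$

If $\kappa\ge1/4$, let $\kappa_1,\kappa_2\to\kappa$. Then $m_0\to-\infty$, and the right side of (22) tends to $e^{2\pi\tan\theta}/(2\pi\sin\theta)$ with $2\sin\theta=1/(\pi\kappa)$. This is at least $R_*$.

If $\kappa<1/4$, then $\lambda=4/\pi$ and $m_0=-1<-\lambda/2$. The integral in (22) exceeds half the full integral, namely $2\pi/\sqrt{\pi^2-4}>2.5$. So $R(\Pi)>e^{2.5}/4>3>R_*$.

(c) Fix $\beta>R(\Pi)$ and $\eta=1/10$. Suppose a $\gamma_{\zeta_0}$-evader is uncaptured and outside $K_{\zeta_0}$. Let it use Lemma 3. Since $\Pi$ captures it, the state reaches the gate. Now apply Lemma 5(a) with the constant schedule $\zeta_0/(2\beta)$.

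Reaching $s=d$ would cost at least $1.2\,\beta W(\zeta_0)-O(1)$. This exceeds $T(\Pi,\gamma_{\zeta_0})$ for all $\zeta_0\le\zeta_1$, where $\zeta_1$ is a small constant. The passage therefore ends in an exit, outside $K_{\zeta_0/(2\beta)}$.

Start with $\zeta_0=\zeta_1$ and repeat, dividing the margin by $2\beta$ each time. In this way a $\gamma_\zeta$-evader survives at least $\log(\zeta_1/\zeta)/\log(2\beta)$ passages. Each lasts at least $t_{\min}$. ∎

### F. Capture radius larger than the turning radius

We now replace Assumption 1 by $\ell>1$, which includes every case covered by (1).

**Proposition 1.** *Let $\rho_0=\rho(0)>\ell>1$ and $q=\sqrt{1-\gamma^2}$. There is one strategy $\Pi$ with continuous commands that captures every $\gamma$-evader for every $\gamma<1$, and as $\gamma\uparrow1$,*

$$\frac1q\Bigl(\frac1\ell-\frac1{\rho_0}\Bigr)-O(1)\le T^*(\gamma)\le T(\Pi,\gamma)\le\frac2{q\ell}+O(1).$$

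*Proof.* *Lower bound.* Take $U=\{\ell\le\rho\le\rho_0+1\}$, $u=\sin\alpha/\rho$, and $V=-c/\rho$ with $c=\gamma/q-1$. Put $k=c-\sigma\sin\alpha$. For $\gamma$ near one, $\rho_0+2\le k\le\gamma/q$. By (4), the maximum over $w$ of the left side of (12) is

$$\frac{\cos\alpha}\rho\,\sigma(u-\omega)+\frac{\gamma\sqrt{\cos^2\alpha+k^2}-k\cos\alpha}{\rho^2},$$

and the maximizer does not depend on $\omega$.

If $\cos\alpha\ge0$, the second term is nonnegative because $\gamma\ge qk$. If $\cos\alpha<0$, the sum is at least $|\cos\alpha|(k-1-\rho)/\rho^2\ge0$. Thus (12) holds.

The evader applies Lemma 4 from $\rho=\rho_0$ until capture or $\rho=\rho_0+1$. In the latter case it waits until $\rho=\rho_0$ and starts again. The episode that ends in capture gives the bound.

*Upper bound.* We modify the circular-arc law $\omega=2\sin\alpha/\rho$ used in path following [12]. In the coordinates $(X,Y)=2z/\rho^2$, with $E=\omega-X$, equation (3) becomes

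$$\dot X=-YE+\tilde w_1,\qquad \dot Y=XE+P,\qquad P=\frac2{\rho^2}+\tilde w_2,\qquad |\tilde w|\le\frac{2\gamma}{\rho^2}.$$

The bound on $\tilde w$, together with $\rho>1$, gives

$$|\tilde w_1|\le\gamma P/q,\qquad \tilde w_1^2\le4P,\qquad P\ge\tfrac12(1-\gamma)Y^2.\tag{23}$$

Choose $\alpha_0\in(0,\pi/6)$ with $1+\sin\alpha_0<\ell$, and put $X_0=(\sin\alpha_0)/30$. Let $\varphi$ be odd, with

$$\varphi(X)=\min\{1,\ X+(X/X_0-1)_+^2\}\qquad(X\ge0).$$

Run the swerve of Section III.C until $\alpha=0$. Then blend the command linearly into $\omega=\varphi(X)$ over unit time. This costs $O(1)$ and leaves $\rho\ge86$ and $Y>0$. From then on, while $|X|<1$, we have $XE\ge0$, so $Y$ increases and $|\alpha|<\pi/2$.

We claim that $|X|$ never reaches $1$. For $\rho\ge4$ we have $|X|\le1/2$. If $\rho\le30$ and $|\alpha|\ge\alpha_0$, then $|X|\ge2X_0$, so $\omega=\operatorname{sgn}\alpha$ and

$$\frac d{dt}|\alpha|\le\frac{1+|\sin\alpha|}\rho-1.$$

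This is negative at $|\alpha|=\alpha_0$, and it is at most $-1/2$ for $\rho\ge4$. Going from $\rho=30$ to $\rho=4$ takes at least 13 time units. Hence $|\alpha|\le\alpha_0$ whenever $\rho\le4$, and then $|X|\le2\sin\alpha_0<1$. This proves the claim.

Since $Y\le2/\ell$ before capture, the last inequality in (23) forces capture in finite time. Finally, $|E|\le XE/X_0$ and $(\varphi'-1)_+\le2\sqrt{|E|}/X_0$. With (23), these give, almost everywhere,

$$|\dot\omega|\le\varphi'Y|E|+|\tilde w_1|+(\varphi'-1)_+|\tilde w_1|\le(\gamma/q+C)\dot Y,$$

where $C$ depends only on $\ell$. Integration completes the proof. ∎

## IV. Numerical Values

The table evaluates the formulas for four ceilings. The entries are not simulation results.

| $\gamma_*$ | Threshold for $\ell$ in (1) | $\ell_I(\gamma_*)$ | $J$ | Coefficient in (18) |
|---|---|---|---|---|
| 0.2 | 1.50 | 0.020 | 0.136 | 1.34 |
| 0.4 | 2.15 | 0.081 | 0.286 | 1.98 |
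| 0.6 | 3.11 | 0.186 | 0.476 | 2.64 |
| 0.8 | 4.97 | 0.342 | 0.783 | 3.61 |

At the speed ratio $0.4$ used in [1], Isaacs' limit needs about 26 times less turning authority than (1). For a pursuer at that limit and $\gamma_*-\gamma=10^{-4}$, the leading term of the least travel is about $198$ times the turn-rate limit. The leading term in Theorem 1(b) is about $72$ reversals of amplitude $1/2$.

## V. Conclusion

In the classical range, a continuous command designed without the evader's speed can capture every evader below Isaacs' ceiling, but no strategy can do so without chattering. From an initial range of at least one turning radius, the least travel grows as the inverse square root of the speed gap, with the constant in (18). Ignorance of the speed costs the further factor $R_*$, and keeping that factor finite costs a logarithmic capture time. For $\ell>1$, the same exponent governs the approach to equal speeds.

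The band $\ell_c\le\ell\le1$, the sharp constant for $\ell>1$, and randomized strategies are not treated here.
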